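# Sensor Selection for Binary Detection with Unknown Priors and Costs: Tight Bounds for Conditionally Independent Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many sensors must be selected for binary detection when the prior and the error costs are unavailable at selection time. The sensors are conditionally independent, with known but arbitrary distributions on finite alphabets. For every prior and every pair of costs, the selected set must achieve at most $1+\epsilon$ times the risk of the best $K$ sensors, plus $\delta$. For small $\epsilon$ and $\delta\le\epsilon$, we show that $\Theta\big(K(\log\frac1\epsilon+\log\log\frac1\delta)\big)$ sensors are necessary and sufficient in the worst case. A deterministic algorithm attains this bound, even against policies that read $K$ sensors adaptively. In contrast, optimizing the submodular criterion of Hespanha and Garagić can require $\Omega(K/\epsilon)$ sensors. We also consider a single ordering that must reach excess risk $2^{-j}$ after $O(Kg(j))$ sensors, for all $K$ and $j$. For nondecreasing $g$, such an ordering always exists if and only if $\sum_j 1/g(j)<\infty$. With three hypotheses, the logarithmic bound fails.**

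## I. Introduction

Sensors often have to be chosen before the detector that will use them is specified. The same measurements may serve several users, each with a different prior and a different tolerance for false alarms.

Hespanha and Garagić [7] select sensors for binary detection by greedily maximizing an expected Kullback–Leibler (KL) divergence, which is submodular for conditionally independent sensors. Their criterion equals the mutual information plus a constant, so the set it selects does not depend on the costs of the two errors. They also observe that the prior is often unknown in their application to illegal fishing. Their approximation guarantee concerns the criterion, which leaves open how small a risk any such cost-independent selection can achieve.

This paper answers that question, up to constant factors, in terms of the number of sensors needed. The benchmark is a designer who knows the prior and the costs and picks the best $K$ sensors for them (see Section II). For conditionally independent sensors with finite alphabets, matching all such designers within a small additive error $\epsilon$ takes $\Theta(K\log(1/\epsilon))$ sensors in the worst case. Matching them in relative terms, down to risks of order $\delta$, adds $\Theta(K\log\log(1/\delta))$ sensors. If one ordering must serve all budgets and all accuracies, the achievable rates are characterized by a Kraft-type inequality (see Section III).

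The upper bounds come from an algorithm that only evaluates individual sensors and needs no Monte Carlo sampling (see Section IV). The lower bounds hold for every selection of a set, regardless of computational effort (see Section V). Two examples complete the picture (see Section VI). The first shows that the criterion in [7] can need $\Omega(K/\epsilon)$ sensors, and that no other convex function of the posterior repairs this. The second shows that three hypotheses can require $\Omega(K\epsilon^{-1/6})$ sensors.

### A. Related Work

Sensor selection for detection is usually based on a scalar criterion. Examples are the KL, Chernoff and Bhattacharyya distances [2, 6], mutual information [7], and the area under the ROC curve, which is also submodular under conditional independence [5]. Here we control the risk itself, at every operating point.

Three bounds for our problem follow from earlier work:

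- The optimal risk is concave in the normalized error weight, so $O(\epsilon^{-1/2})$ supporting lines approximate it within $\epsilon$ [13]. The union of the corresponding optimal sets has $O(K\epsilon^{-1/2})$ sensors.
- Approximate Pareto sets [12] similarly give $O(K\epsilon^{-1}\log(1/\delta))$ sensors for the relative guarantee.
- After $n$ greedy steps on mutual information, any $K$ further sensors carry at most $(K/n)\log 2$ nats. Pinsker's inequality, used as in [3], then shows that $O(K/\epsilon^2)$ steps give additive error $\epsilon$.

These are the best bounds we know for this problem. Theorem 1 reduces the factor multiplying $K$ exponentially and shows that it cannot be reduced further.

Comparing experiments across all decision problems goes back to Blackwell [4]. Mu et al. [10] characterize, generically, when many copies of one binary-state experiment dominate as many copies of another. Their sample sizes depend on the two experiments, whereas our bounds are uniform over heterogeneous sensors.

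We borrow several techniques. Repeatedly removing a small representative set is the peeling method for coresets [1]. Smoothing and then exchanging one variable at a time is Lindeberg's method. Interleaving schedules at summable rates is as in universal search [8]. The integral identities for the Hellinger and $\chi^2$ divergences are instances of the representation of divergences by Bayes risks [9].

## II. Problem Formulation

Let $\theta\in\{0,1\}$ be unknown. A *family* is a finite set $\mathcal L$ of sensors with finite alphabets, whose measurements are conditionally independent given $\theta$. Sensor $\ell$ has known distribution $P_\ell$ when $\theta=0$ and $Q_\ell$ when $\theta=1$.

An *experiment* $E$ is any pair $(P_E,Q_E)$ of distributions on a finite set. Each $X\subset\mathcal L$ defines an experiment. So does each *policy*, by which we mean a decision tree that chooses the next sensor from past measurements and reads no sensor twice.

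The cost in [7] is $A\,\mathrm P(\hat\theta=1,\theta=0)+B\,\mathrm P(\hat\theta=0,\theta=1)$. After division by $A\,\mathrm P(\theta=0)+B\,\mathrm P(\theta=1)$, its minimum over all estimators based on $E$ is the *risk*

$$J_w(E):=\sum_y\min\{(1-w)P_E(y),\,wQ_E(y)\},\tag{1}$$

where the weight

$$w=\frac{B\,\mathrm P(\theta=1)}{A\,\mathrm P(\theta=0)+B\,\mathrm P(\theta=1)}\in(0,1)$$

summarizes the prior and the costs. Every $w$ already occurs under the uniform prior, so our lower bounds apply even when only the costs are unknown. Adding sensors never increases the risk.

Let $J_w^*(K)$ be the smallest risk of a set with at most $K$ sensors. Let $J_w^{\rm ad}(K)\le J_w^*(K)$ be the smallest risk of a policy that reads at most $K$ sensors. We call $S\subset\mathcal L$ *$(K,\epsilon,\delta)$-competitive* if

$$J_w(S)\le(1+\epsilon)J_w^*(K)+\delta,\qquad\forall w\in(0,1),\tag{2}$$

and *strongly* so if (2) holds with $J_w^{\rm ad}(K)$. When $\delta\le\epsilon$, (2) bounds the *regret*:

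$$\mathrm{Reg}_K(S):=\sup_w\big(J_w(S)-J_w^*(K)\big)\le2\epsilon.\tag{3}$$

We write $N(K,\epsilon,\delta)$ for the smallest $n$ such that every family has a $(K,\epsilon,\delta)$-competitive set with at most $n$ sensors. Logarithms are natural unless a base is shown. If $n>|\mathcal L|$, the "first $n$ sensors" of an ordering means all of them.

*Remark 1 (ROC curves):* Suppose that a test based on $K$ sensors has false-alarm and miss probabilities $\alpha$ and $\beta$. By (2) and the minimax theorem, some randomized test based on $S$ has error probabilities at most $(1+\epsilon)\alpha+\delta$ and $(1+\epsilon)\beta+\delta$. A competitive set thus nearly dominates the whole ROC curve of every set of $K$ sensors. □

## III. Tight Bounds on the Number of Sensors

The first result gives the worst-case size of a competitive set.

*Theorem 1 (Known accuracy):* There are absolute constants $c,C,\epsilon_0>0$ such that, for all $K\ge1$ and $0<\delta\le\epsilon\le\epsilon_0$,

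$$c\le\frac{N(K,\epsilon,\delta)}{K\big(\log\frac1\epsilon+\log\log\frac1\delta\big)}\le C.\tag{4}$$

The upper bound is attained by strongly competitive sets. □

Greedy algorithms produce an ordering that can be cut at any point. For a normalized monotone submodular function, the first $n$ elements reach a fraction $1-e^{-n/K}$ of the best value of $K$ elements, for all $n$ and $K$ [11]. Theorem 1 suggests that regret could decay at a similar rate along one ordering. The next result shows that this narrowly fails and identifies the possible rates.

*Theorem 2 (One ordering):* Let $g$ be a nondecreasing function from the positive integers to the positive integers.

1) If $\sum_j1/g(j)\le1$, then every family has an ordering whose first $CKg(j)$ sensors are strongly $(K,2^{-j},e^{-2^j})$-competitive for all $K,j\ge1$. Here $C$ is an absolute constant.

2) Suppose that every family has an ordering whose first $Kg(j)$ sensors satisfy $\mathrm{Reg}_K\le2^{1-j}$ for all $K,j\ge1$. Then $\sum_j1/g(j)\le275$. □

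*Remark 2:* A constant multiple of $j\log^2(j+1)$ is therefore achievable, but no constant multiple of $j$ or of $j\log(j+1)$ is. Part 1 also gives a purely multiplicative guarantee. Whenever $J:=J_w^{\rm ad}(K)>0$ and $0<\epsilon\le1$, one fixed ordering reaches risk $(1+\epsilon)J$ within $O(Kj\log^2(j+1))$ sensors, where $j=\lceil\log_2(2/\epsilon+\log(1/J))\rceil$. This ordering does not depend on $w$, $K$, or $\epsilon$. □

## IV. Selection by Peeling

It is convenient to express risk as a function of log-odds. Given an experiment $E$, let $\mu_E$ be the measure that places mass $\sqrt{P_E(y)Q_E(y)}$ at $\log(Q_E(y)/P_E(y))$, for each $y$ with $P_E(y)Q_E(y)>0$. Its total mass is $1-h(E)$, where $h(E)$ is the squared Hellinger distance. With $\rho(x):=e^{-|x|/2}$, define

$$R_E(x):=\sum_y\min\{e^{-x/2}P_E(y),e^{x/2}Q_E(y)\}=\int\rho(x+z)\,\mu_E(dz).\tag{5}$$

Then $J_w(E)=\sqrt{w(1-w)}\,R_E\big(\log\frac w{1-w}\big)$. Since $\int\rho=4$, the two expressions in (5) give

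$$R_E\le\min\{\rho,1-h(E)\},\qquad\int(\rho-R_E)=4h(E),\qquad R_E(x+t)\le e^{|t|/2}R_E(x).\tag{6}$$

For disjoint sets of sensors we have $\mu_{X\cup Y}=\mu_X*\mu_Y$. Hence $1-h$ is multiplicative and

$$R_{X\cup Y}(x)=\int R_X(x+z)\,\mu_Y(dz).\tag{7}$$

The *gain* $\gamma_E:=1-R_E/\rho$ is the fraction of the risk that $E$ removes. For $x\le0$,

$$\gamma_E(x)=\max_T\big(Q_E(T)-e^{|x|}P_E(T)\big),\tag{8}$$

where $T$ ranges over events. For $x\ge0$, the same formula holds with $P_E$ and $Q_E$ exchanged. The gain is thus continuous, and nonincreasing in $|x|$ on each half-line.

The algorithm uses a ladder of gain levels generated by

$$\Psi(a):=\max\Big\{a+\frac{a(1-a)}{12},\;1-3(1-a)^2\Big\},\qquad a\in(0,1).$$

*Algorithm 1 (Peeling):* Given $\sigma\in(0,1/8]$, set

$$\tau:=\sigma^4/90,\qquad\eta:=\sigma e^{-1/\sigma},\qquad\zeta:=\tau\eta/16.$$

Start from the pool $\mathcal L_1:=\mathcal L$. For $i=1,2,\dots$, until the pool is empty, form a block $\mathcal B_i\subset\mathcal L_i$ as follows.

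1) Let $h_i:=\max_{\ell\in\mathcal L_i}h(\ell)$ and put a maximizer in $\mathcal B_i$. If $h_i=0$, go to step 5.

2) Include a sensor of $\mathcal L_i$ that minimizes $\int_{-\tau}^{\tau}R_\ell$.

3) Set $a_0:=\tau h_i$ and $a_{k+1}:=\Psi(a_k)$. Let $m$ be the first index with $a_m\ge\min\{8h_i/\tau,\,1-\zeta\}$.

4) For each $0\le k<m$ and each sign $s=\pm1$, include the three sensors of $\mathcal L_i$ with the largest *reach*
$$\sup\{t\ge0:\gamma_\ell(st)\ge a_k\},\qquad\sup\varnothing:=-\infty.$$
If the pool has fewer than three sensors, include them all.

5) Set $\mathcal L_{i+1}:=\mathcal L_i\setminus\mathcal B_i$.

Ties are broken arbitrarily, and one sensor may fill several roles in a block. The output lists the blocks in order. □

*Theorem 3 (Peeling):* There is an absolute constant $C_0$ such that every block has at most $C_0\log(1/\sigma)$ sensors. For every $K\ge1$, the union $S$ of the first $K$ blocks satisfies

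$$J_w(S)\le(1+3\sigma)J_w^{\rm ad}(K)+e^{-1/\sigma},\qquad\forall w\in(0,1).\tag{9}$$
□

*Remark 3 (Complexity):* By (8), the gain of one sensor is piecewise linear in $e^{|x|}$ on each half-line, so all scores in Algorithm 1 have closed forms. The number of real operations, including elementary functions, is polynomial in $|\mathcal L|$, the alphabet sizes, and $\log(1/\sigma)$. No joint distribution is ever evaluated or sampled. □

### A. Proof of Theorem 3

A second sensor may add nothing to the first, as happens with two identical binary symmetric sensors at $x=0$. The proof rests on the fact that three sensors always improve on their smallest gain by a definite amount, uniformly in $x$.

*Lemma 1:* If three distinct sensors each have gain at least $a\in(0,1)$ at $x$, then together they have gain at least $\Psi(a)$ at $x$. □

*Proof of Lemma 1.* By symmetry, assume $x\le0$ and put $\lambda:=e^{|x|}\ge1$. Let $b_i$ be the indicator of an optimal event in (8) for sensor $i$. Let $p_i$ and $q_i$ be the probabilities of $b_i=1$ under $\theta=0$ and $\theta=1$, so that $d_i:=q_i-\lambda p_i\ge a$.

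Let $P,Q$ be the two laws of $(b_1,b_2,b_3)$. Put $\nu:=Q-\lambda P$ and write $\max_T\nu(T)=a+\Delta$. The joint gain is at least $a+\Delta$.

Since $1-d_i=(1-q_i)+\lambda p_i$, the majority event $T$ satisfies

$$1-\nu(T)\le\sum_{i<j}\big((1-q_i)(1-q_j)+\lambda^2p_ip_j\big)\le\sum_{i<j}(1-d_i)(1-d_j)\le3(1-a)^2.$$

It remains to prove that $\Delta\ge a\kappa/4$, where $\kappa:=(1-a)/3$. After relabeling, either $q_1,q_2\ge1-\kappa$ or $q_2,q_3\le1-\kappa$.

In the first case, $\lambda p_1p_2\le(\lambda p_1)(\lambda p_2)\le(q_1-a)(q_2-a)$. Therefore

$$\nu(b_1=b_2=1)\ge a(q_1+q_2-a)\ge a+a\kappa.$$

In the second case, put $D:=q_1(q_2-p_2)\ge0$. Adding the point $110$ to the event $\{b_3=1\}$ shows that $\nu(110)\le\Delta$. Removing the point $100$ from $\{b_1=1\}$ shows that $-\nu(100)\le\Delta$. The terms in $P$ cancel in the following combination:

$$\kappa D\le(1-q_3)D=(1-p_2)\nu(110)-p_2\nu(100)\le\Delta.$$

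Moreover, $1-p_2\ge1-q_2+a\ge\kappa+a\ge1/3$, so

$$a+\Delta\ge\nu(b_1=1\text{ or }b_2=1)=d_2+(1-p_2)d_1-D\ge a+\frac a3-\frac\Delta\kappa.$$

Since $\kappa\le1/3$, this gives $\Delta\ge a\kappa/(3+3\kappa)\ge a\kappa/4$. ∎

We next show that a block can replace any sensor left behind it, after a slight smoothing. Define

$$\tilde R_E(x):=\int R_E(t)\,\frac{e^{-|x-t|/\sigma}}{2\sigma}\,dt.$$

Identity (7) also holds for $\tilde R$, and the last inequality in (6) gives

$$\frac{R_E}{1+\sigma/2}\le\tilde R_E\le\frac{R_E}{1-\sigma/2}.\tag{10}$$

*Lemma 2:* For every $i$, every $\ell\in\mathcal L_{i+1}$, and every $x$,

$$\tilde R_{\mathcal B_i}(x)\le(1+\sigma^2h_i)\tilde R_\ell(x)+\eta h_i.\tag{11}$$
□

*Proof of Lemma 2.* Write $\mathcal B:=\mathcal B_i$ and $h:=h_i$. If $h=0$, then $R_\ell=\rho$ and there is nothing to prove. Otherwise $m\ge1$ in step 3. We first show that

$$R_{\mathcal B}(t)\le(1+2\tau h)R_\ell(t)+\eta h,\qquad\forall\,|t|\ge\tau.\tag{12}$$

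Fix such a $t$. By (6) and the monotonicity of the gain,

$$4h\ge\int\rho\,\gamma_\ell\ge\frac\tau2\gamma_\ell(t),$$

so $\gamma_\ell(t)\le8h/\tau$.

If $\gamma_\ell(t)>a_k$ for some $k<m$, then $\ell$ has reach at least $|t|$ for level $k$ and the sign of $t$. The same is true of the three sensors preferred to $\ell$ in step 4. Each of them has gain at least $a_k$ at $t$, and Lemma 1 yields $\gamma_{\mathcal B}(t)\ge a_{k+1}$. There are now three cases.

- If $\gamma_\ell(t)\le a_0$, then $R_{\mathcal B}(t)\le\rho(t)\le R_\ell(t)/(1-\tau h)\le(1+2\tau h)R_\ell(t)$.
- If $a_k<\gamma_\ell(t)\le a_{k+1}$ for some $k<m$, then $R_{\mathcal B}(t)\le R_\ell(t)$.
- If $\gamma_\ell(t)>a_m$, then $a_m<8h/\tau$. Step 3 forces $a_m\ge1-\zeta\ge1/2$, and hence $h\ge\tau/16$. Since $\gamma_{\mathcal B}(t)\ge a_m$, we get $R_{\mathcal B}(t)\le\zeta\le\eta h$.

This proves (12).

To treat $[-\tau,\tau]$, let $\omega(t):=e^{-|x-t|/\sigma}/(2\sigma)$ and let $\omega_0$ be its minimum on that interval. There,

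$$0\le\omega-\omega_0\le(e^{2\tau/\sigma}-1)\omega_0\le4\tau\omega_0/\sigma.$$

Step 2 ensures that $\int_{-\tau}^\tau R_{\mathcal B}\le\int_{-\tau}^\tau R_\ell$. With $M:=\int_{-\sigma}^{\sigma}R_\ell$, it follows that

$$\int_{-\tau}^{\tau}(R_{\mathcal B}-R_\ell)\,\omega\le\frac{4\tau\omega_0}{\sigma}\int_{-\tau}^{\tau}(R_{\mathcal B}-R_\ell)_+\le\frac{4\tau\omega_0}\sigma\min\{4h,M\}.$$

The last step bounds $(R_{\mathcal B}-R_\ell)_+$ once by $\rho-R_\ell$ and once by $R_{\mathcal B}$.

By (6), $M+4h\ge\int_{-\sigma}^\sigma\rho\ge\sigma$. Thus $\max\{4h,M\}\ge\sigma/2$, and $\min\{4h,M\}\le8hM/\sigma$. Also $\omega\ge\omega(0)/e\ge\omega_0/e$ on $[-\sigma,\sigma]$, so $\omega_0M\le e\tilde R_\ell(x)$. The integral over $[-\tau,\tau]$ is therefore at most $32e\tau h\tilde R_\ell(x)/\sigma^2$.

By (12), the integral of $(R_{\mathcal B}-R_\ell)\omega$ over $|t|\ge\tau$ is at most $2\tau h\tilde R_\ell(x)+\eta h$. Adding the two parts proves (11), because $2\tau+32e\tau/\sigma^2\le90\tau/\sigma^2=\sigma^2$. ∎

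*Proof of Theorem 3.* A block with $h_i>0$ has at most $6m+2$ sensors. Each application of $\Psi$ multiplies the odds $a/(1-a)$ by at least $(13-a)/(12-a)\ge13/12$. After $\lceil\log_{13/12}(48/\tau^2)\rceil$ steps the odds are at least $48h_i/\tau$, and so $a_k\ge\min\{8h_i/\tau,5/6\}$.

Once $a_k\ge5/6$, we have $3(1-a_k)\le1/2$ and $3(1-a_{k+1})\le(3(1-a_k))^2$. Another $O(\log\log(1/\zeta))$ steps then reach $1-\zeta$. Hence $m=O(\log(1/\sigma))$.

If the pool is exhausted within $K$ blocks, then $S=\mathcal L$ and (9) is immediate. Otherwise we use the following claim, where $H_I:=\sum_{i\in I}h_i$ and $\max\varnothing:=0$.

*Claim.* Let $I\subset\{1,\dots,K\}$, and let $U\subset\mathcal L$ contain $\mathcal B_i$ for all $i\in I$. Let $\Pi$ be a policy that reads at most $|I|$ sensors. Assume that every sensor of $\mathcal B_1\cup\dots\cup\mathcal B_{\max I}$ that appears in $\Pi$ belongs to $U$. Then

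$$\tilde R_U\le e^{\sigma^2H_I}(\tilde R_\Pi+\eta H_I).\tag{13}$$

We argue by induction on $|I|$. If $\Pi$ reads nothing, then $R_U\le\rho=R_\Pi$. Otherwise, let $\ell$ be its first sensor and $\Pi_y$ its continuation after observing $y$. Define $(I',U')$ as follows.

- If $\ell\in U$, put $U':=U\setminus\{\ell\}$. Obtain $I'$ by deleting from $I$ the index of the block containing $\ell$, or any index if that block is not indexed by $I$.
- If $\ell\notin U$, put $i:=\max I$, $U':=U\setminus\mathcal B_i$, and $I':=I\setminus\{i\}$. The assumption on $\Pi$ gives $\ell\in\mathcal L_{i+1}$.

In both cases $\ell\notin U'$. Each triple $(I',U',\Pi_y)$ satisfies the hypotheses of the claim: in the first case because $\Pi_y$ never reads $\ell$, and in the second because $\max I'<i$.

Put $c_y:=\sqrt{P_\ell(y)Q_\ell(y)}$ and $z_y:=\log(Q_\ell(y)/P_\ell(y))$. By conditional independence,

$$\tilde R_\Pi(x)=\sum_{y:\,c_y>0}c_y\tilde R_{\Pi_y}(x+z_y),\qquad\tilde R_{U'\cup\{\ell\}}(x)=\sum_{y:\,c_y>0}c_y\tilde R_{U'}(x+z_y).$$

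Since $\sum_yc_y\le1$, the induction hypothesis gives

$$\tilde R_{U'\cup\{\ell\}}\le e^{\sigma^2H_{I'}}(\tilde R_\Pi+\eta H_{I'}).\tag{14}$$

In the first case, this implies (13). In the second, integrating (11) against $\mu_{U'}$ as in (7) gives

$$\tilde R_U\le(1+\sigma^2h_i)\tilde R_{U'\cup\{\ell\}}+\eta h_i,$$

and (13) follows from (14). The claim is proved.

Now let $H:=h_1+\dots+h_K$. If $H\ge1/\sigma$, then step 1 and (6) give $R_S\le\prod_{i\le K}(1-h_i)\le e^{-1/\sigma}$, which implies (9).

If $H<1/\sigma$, apply the claim with $I=\{1,\dots,K\}$, $U=S$, and any policy $\Pi$ that reads at most $K$ sensors. Using (10) and $\sigma\le1/8$,

$$R_S\le e^\sigma\,\frac{1+\sigma/2}{1-\sigma/2}\,\big(R_\Pi+e^{-1/\sigma}\big)\le(1+3\sigma)R_\Pi+2e^{-1/\sigma}.$$

Multiplying by $\sqrt{w(1-w)}\le1/2$ gives (9). ∎

### B. Upper Bounds in Theorems 1 and 2

*Proof of the upper bound in Theorem 1.* Apply Theorem 3 with $\sigma=\min\{\epsilon/3,\,1/\log(1/\delta)\}$. ∎

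*Proof of Theorem 2, part 1.* For each integer $r\ge0$, run Algorithm 1 with $\sigma_r:=2^{-2^{r+1}}/4$. For every $K$ and every $2^r\le j<2^{r+1}$, the first $3C_0K2^r$ sensors of this ordering are strongly $(K,2^{-j},e^{-2^j})$-competitive.

Put $\alpha_r:=2^{r-1}/g(2^r)$. Since $g$ is nondecreasing, $\sum_r\alpha_r\le\sum_j1/g(j)\le1$. Give the $k$th entry of the $r$th ordering the time $k/\alpha_r$, and list the sensors by their earliest times.

At most $\sum_r\alpha_rT\le T$ sensors have time at most $T$. The prefix needed for $(K,j)$ is complete by time $6C_0Kg(2^r)\le6C_0Kg(j)$. It is therefore contained in the first $6C_0Kg(j)$ sensors of the merged ordering. ∎

## V. Lower Bounds

The two terms in (4) have different causes, so we use two families. In the first, any $n$ sensors have bounded $\chi^2$ divergence, while each dyadic range of weights demands its own share of it.

*Lemma 3 (Rare alarms):* Given integers $n\ge1$ and $m\ge2$, take $n$ binary sensors of each type $i=2,\dots,m$. A sensor of type $i$ raises an alarm with probability $4^{-i}/n$ when $\theta=0$ and $2^{-i}/n$ when $\theta=1$. Let $|S|\le n$ and $I\subset\{2,\dots,m\}$. If the integers $1\le K_i\le n$ satisfy

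$$\mathrm{Reg}_{K_i}(S)\le\frac{4^{-i}K_i}{8n},\qquad\forall i\in I,\tag{15}$$

then $\sum_{i\in I}K_i\le32n$. □

*Proof of Lemma 3.* Let $\Gamma_E(\lambda):=\sum_y(Q_E(y)-\lambda P_E(y))_+$. For $w=1/(1+\lambda)$, we have $J_w(E)=w(1-\Gamma_E(\lambda))$.

Every sensor satisfies $\sum_yQ_\ell(y)^2/P_\ell(y)\le1+1/n$, and this quantity is multiplicative. Hence

$$\int_0^\infty\Gamma_S(\lambda)\,d\lambda=\frac12\sum_y\frac{Q_S(y)^2}{P_S(y)}\le\frac e2.$$

Since $\Gamma_S(\lambda)\ge1-\lambda$ on $[0,1]$, we obtain $\int_1^\infty\Gamma_S\le1$.

Fix $i\in I$, let $X$ consist of $K_i$ sensors of type $i$, and put $s:=2^{-i}K_i/n\le1/4$. The probability of at least one alarm in $X$ is at least $s-s^2/2\ge3s/4$ when $\theta=1$, and at most $2^{-i}s$ when $\theta=0$.

For $\lambda\in[2^{i-2},2^{i-1}]$, it follows that $\Gamma_X(\lambda)\ge s/4$. Since $1+\lambda\le2^i$, condition (15) gives $\Gamma_S(\lambda)\ge s/8$. This interval therefore contributes at least $K_i/(32n)$ to $\int_1^\infty\Gamma_S$. The intervals have disjoint interiors, so summing over $I$ proves the lemma. ∎

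In the second family, sensors trade the frequency of their evidence against its strength. Selecting too few of them increases the risk by a very large factor at some weight.

*Lemma 4 (Many scales):* For all integers $K,m\ge1$, there is a family in which every $S$ with $|S|\le mK/96$ has a weight $w$ such that

$$J_w(S)\ge\tfrac7{16}\exp(2^{m-4})\,J_w^*(K)\qquad\text{and}\qquad J_w(S)\ge\exp(-8^m).$$
□

*Proof of Lemma 4.* For $i=1,\dots,m$, put

$$b_i:=2^{2m-i},\qquad z_i:=2\cdot4^i,\qquad t_i:=z_ib_i/4=2^{2m+i-1}\ge2b_i.$$

Take $K$ sensors of each type $i$. Such a sensor reports $2b_i$ conditionally independent bits. Each bit equals one with probability $q:=1/(2K)$ when $\theta=1$, and $qe^{-z_i}$ when $\theta=0$.

Suppose $S$ has $r_kK$ sensors of type $k$. Since $\sum_i\sum_kr_k2^{-|k-i|}\le3|S|/K\le m/32$, some $i$ satisfies

$$\sum_kr_k2^{-|k-i|}\le1/32.\tag{16}$$

Set $\lambda:=e^{t_i}$ and $w:=1/(1+\lambda)$.

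Let $Z_k$ count the ones reported by the sensors of type $k$ in $S$. A zero bit contributes negatively to the log-likelihood ratio, so $\log(Q_S/P_S)\le\sum_kz_kZ_k$. Under $\theta=1$, inequality (16) and $1-q\ge e^{-2q}$ give

$$Q_S(Z_k=0,\ \forall k\ge i)\ge\exp\Big(-2\sum_{k\ge i}r_kb_k\Big)\ge e^{-b_i/16},$$

$$\mathrm E\Big[\sum_{k<i}z_kZ_k\Big]=\sum_{k<i}r_kz_kb_k\le t_i/8.$$

By Markov's inequality and independence, the event $\{Q_S\le\lambda P_S\}$ has $Q_S$-probability at least $\frac78e^{-b_i/16}$. Therefore

$$J_w(S)\ge\tfrac78we^{-b_i/16}\ge e^{-2t_i}\ge\exp(-8^m).$$

Now use the $K$ sensors of type $i$, and declare $\theta=1$ when their total count $Z$ is at least $b_i/2$. Under $\theta=1$, $Z$ is binomial with mean $b_i$, so Chernoff's bound gives a miss probability of at most $e^{-b_i/8}$. Under $\theta=0$, we have $\mathrm E[e^{z_iZ}]\le e^{b_i}$, so the false-alarm probability is at most $e^{b_i-2t_i}$. Thus

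$$J_w^*(K)\le w\big(e^{-b_i/8}+e^{b_i-t_i}\big)\le2we^{-b_i/8}.$$

The stated ratio follows from $b_i\ge2^m$. ∎

*Proof of the lower bound in Theorem 1.* Put $n:=\max\{N(K,\epsilon,\delta),K\}$, $r:=n/K$, and $m:=\lfloor32r\rfloor+2$. The family of Lemma 3 has a competitive set $S$ with $|S|\le n$. Since $(m-1)K>32n$, condition (15) with $K_i=K$ must fail for some $i\le m$. By (3),

$$2\epsilon>4^{-m}/(8r),$$

so $r=\Omega(\log(1/\epsilon))$. For small enough $\epsilon_0$ this forces $r>1$, and then $n=N(K,\epsilon,\delta)$.

Next apply Lemma 4 with $m:=\lfloor\log_8\log(1/(2\delta))\rfloor$, which is at least $6$ for small enough $\epsilon_0$. Every set with $|S|\le mK/96$ has a weight at which $J_w^*(K)\le J_w(S)/20$ and $\delta\le J_w(S)/2$. Such a set violates (2). Hence $N(K,\epsilon,\delta)=\Omega(K\log\log(1/\delta))$. Averaging the two bounds gives (4). ∎

*Proof of Theorem 2, part 2.* Fix $m\ge2$, put $n:=g(4m)$, and consider the family of Lemma 3. Let $S$ be the first $n$ sensors of the assumed ordering. For $2\le i\le m$, put

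$$K_i:=\lfloor n/g(4i)\rfloor\ge n/(2g(4i)).$$

Since $S$ contains the first $K_ig(4i)$ sensors, $\mathrm{Reg}_{K_i}(S)\le2\cdot16^{-i}$. This implies (15) on the set $I$ of indices with $g(4i)\le4^i/32$. Lemma 3 then gives $\sum_{i\in I}1/g(4i)\le64$.

The remaining indices contribute at most $\sum_{i\ge2}32\cdot4^{-i}<3$. Letting $m\to\infty$ and using the monotonicity of $g$,

$$\sum_j\frac1{g(j)}\le7+4\sum_{i\ge2}\frac1{g(4i)}\le275.$$
∎

## VI. Two Examples

### A. Selection by an Expected-Posterior Criterion

Fix a prior $\pi=\mathrm P(\theta=1)\in(0,1)$ and a continuous, concave, non-affine function $\varphi$ on $[0,1]$. Consider selecting sensors to minimize

$$\Phi(X):=\mathrm E\big[\varphi\big(\mathrm P(\theta=1\mid y_X)\big)\big],$$

where $y_X$ denotes the measurements of $X$. The criterion in [7] corresponds to taking $-\varphi$ to be the KL divergence from a fixed Bernoulli distribution.

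*Proposition 1:* For every such $\pi$ and $\varphi$, and all $n\ge K\ge1$, there is a family on which $n$ exact greedy steps and exact minimization over $|X|\le n$ return the same set $S$, with

$$\mathrm{Reg}_K(S)\ge\frac K{32n}.$$
□

*Proof of Proposition 1.* Subtracting an affine function from $\varphi$ changes $\Phi$ by a constant. We may thus assume $\varphi(0)=\varphi(1)=0$, so that $\varphi>0$ on $(0,1)$. Then $\Phi(X)=\sum_y\psi(P_X(y),Q_X(y))$, where

$$\psi(u,v):=\big((1-\pi)u+\pi v\big)\,\varphi\Big(\frac{\pi v}{(1-\pi)u+\pi v}\Big),\qquad\psi(0,0):=0.$$

This function is concave, homogeneous, and nonnegative on the quadrant, hence nondecreasing in each variable. A supergradient $(\alpha,\beta)$ at $(1,1)$ satisfies $\alpha+\beta=\psi(1,1)$. Exchanging the hypotheses if necessary, assume $\alpha\ge\psi(1,1)/2$.

Put $p:=1/(2n)$. Take $n$ one-sided sensors, which reveal $\theta$ with probability $p$ when $\theta=0$ and are otherwise silent. Take also $K$ two-sided sensors, which reveal $\theta$ with probability $p/5$ under either hypothesis and are otherwise silent. With $i$ one-sided and $k$ two-sided sensors,

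$$\Phi=(1-p/5)^k\,\psi(s_i,1)>0,\qquad s_i:=(1-p)^i\ge1/2.$$

For $i<n$, concavity gives

$$\psi(s_i,1)-\psi(s_{i+1},1)\ge\alpha ps_i\ge\tfrac p4\psi(s_i,1).$$

Each one-sided sensor thus multiplies $\Phi$ by at most $1-p/4$, while each two-sided sensor multiplies it by $1-p/5$. Both procedures select the $n$ one-sided sensors.

At $w=1/3$, their risk is $\min\{2s_n/3,1/3\}=1/3$. The $K$ two-sided sensors have risk

$$\frac13\Big(1-\frac1{10n}\Big)^K\le\frac13-\frac K{32n}.$$
∎

The criterion in [7] is symmetric under the uniform prior, up to an additive constant, and it ignores the costs. For that criterion, the loss above occurs even when the prior is known to be uniform and the costs are known to be $A=2/3$, $B=1/3$.

### B. Three Hypotheses

Step 4 of Algorithm 1 uses the fact that evidence about a binary variable points in only two directions. With three hypotheses there is a circle of directions, and the logarithmic bound fails.

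*Proposition 2:* Let $\theta$ be uniform on $\{0,1,2\}$. There is an absolute constant $c>0$ such that, for all $n\ge K\ge1$, some finite family of conditionally independent sensors has the following property. For every $S$ with $|S|\le n$, there is a two-action loss with values in $[0,1]$ for which the Bayes risk of $S$ exceeds that of the best $K$ sensors by at least $c(K/n)^6$. □

*Proof of Proposition 2.* Put

$$m:=\lceil4n/K\rceil,\qquad\xi:=1-\cos(\pi/m),\qquad p:=K\xi/(16n^2).$$

For $i=1,\dots,m$, let $u_i:=(\cos(\pi i/m),\sin(\pi i/m))$ and take $K$ sensors of type $i$. Such a sensor is silent with probability $1-p$ under every hypothesis. Otherwise it reports a sign $s=\pm1$, with conditional probabilities $\frac12$, $\frac12(1+su_{i,1})$, and $\frac12(1+su_{i,2})$ under $\theta=0,1,2$.

Some type $i$ has at most $K/4$ sensors in $S$. Set

$$(d_0,d_1,d_2):=\big(-u_{i,1}-u_{i,2}-\cos(\pi/m),\ u_{i,1},\ u_{i,2}\big).$$

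Choose losses in $[0,1]$ such that the first action costs $d_\theta/3$ more than the second. The Bayes risk of a set $X$ is then a constant minus $V(X)/9$, where

$$V(X):=\sum_y\Big(\sum_\theta d_\theta\,\mathrm P(y_X=y\mid\theta)\Big)_+.$$

The outcome with all sensors silent contributes zero to $V$. Since $|\langle u_i,u_k\rangle|\le\cos(\pi/m)$ for $k\ne i$, an outcome with exactly one report contributes only if that report is a $+1$ of type $i$. It then contributes $p(1-p)^{|X|-1}\xi/2$.

Two or more reports from $S$ have probability at most $(np)^2/2$ under each hypothesis, and $\sum_\theta|d_\theta|\le4$. Therefore

$$V(S)\le Kp\xi/8+2(np)^2=Kp\xi/4.$$

Since $Kp\le1/16$, the $K$ sensors of type $i$ have $V\ge\frac{15}{32}Kp\xi$. The difference is at least $\frac7{512}(K\xi/n)^2$. The result follows from $\xi\ge2/m^2$ and $m\le5n/K$. ∎

## VII. Conclusions

For binary detection with conditionally independent finite-alphabet sensors, selecting without the prior and the costs multiplies the worst-case number of sensors by $\Theta(\log(1/\epsilon)+\log\log(1/\delta))$, for small $\epsilon$ and $\delta\le\epsilon$. The same factor suffices against adaptive policies. Serving all accuracies with one ordering costs slightly more, as determined by the convergence of $\sum_j1/g(j)$. Optimizing an expected concave function of the posterior, greedily or exactly, can need exponentially larger factors.

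The constants in our bounds are far apart, and we have not tried to optimize them. Their sharp values remain open, as does the correct power of $1/\epsilon$ for three or more hypotheses.
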